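# The complexity of checking morality with a forbidden induced subgraph

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

In a faithful Bayesian network, the Markov blanket of a variable [Pearl, 1988] is its neighbourhood in the moral graph of the network. Blankets are often learned one variable at a time, so the results need not fit together. A symmetric family of blankets comes from a directed acyclic graph (DAG) exactly when the undirected graph it defines is moral. It is therefore useful to know on which graphs morality can be checked efficiently.

[Verma and Pearl, 1993] showed that the general problem is NP-complete. [Li *et al.*, 2019] characterized moral graphs by perfect elimination kits, and proved that the problem is polynomial for maximum degree 3 and NP-complete for maximum degree 5. They also presented an algorithm for maximum degree 4, a case that is neither treated nor used here. Under the name *phylogeny graphs*, moral graphs have also been studied in classes with few triangles. [Roberts and Sheng, 1998] determined the phylogeny number of triangle-free graphs, and [Eoh *et al.*, 2019] bounded it for $K_4$-free graphs with edge-disjoint diamonds.

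This paper determines the complexity of morality on $H$-free graphs for **every** graph $H$, as [Král' *et al.*, 2001] did for colouring. The problem is polynomial if $H$ is an induced subgraph of the gem, the dart or the co-claw, and NP-complete otherwise. There are three contributions. First, we give polynomial time algorithms for gem-free, dart-free and co-claw-free graphs. These classes have unbounded degree, and each of the first two contains all graphs of maximum degree 3. Second, we strengthen the degree 5 theorem of Li *et al.* to $K_4$-free graphs without short holes. We also prove NP-completeness for four dense classes, one of which consists of the graphs with a single independent set of size three. Third, we show that these results leave no graph $H$ unclassified.

## 2 Preliminary

Graphs are finite and simple. We write $N(v)$ and $N[v]$ for the open and closed neighbourhoods of $v$, and $G_1+G_2$ for a disjoint union. The path, cycle and complete graph on $n$ vertices are $P_n$, $C_n$ and $K_n$.

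**Definition 1** The **moral graph** of a DAG is obtained by joining every two vertices with a common child and forgetting all directions. A graph is **moral** if it arises in this way.

**Definition 2** A vertex is **simplicial** if its neighbourhood is a clique. Vertices $u,v$ are **twins** if $N[u]=N[v]$. A **hole** is an induced cycle of length at least 4. A **co-component** is the vertex set of a component of the complement.

**Definition 3** A graph is **$H$-free** if none of its induced subgraphs is isomorphic to $H$.

**Definition 4** The **claw** is $K_{1,3}$, the **co-claw** is $K_3+K_1$, and the **diamond** is $K_4$ minus an edge. Each graph below consists of a triangle $abc$ and two non-adjacent vertices $u,v$.

| | **bull** | **kite** | **dart** | **book** | **gem** |
|---|---|---|---|---|---|
| $N(u)$ | $a$ | $a$ | $a$ | $a,b$ | $a,b$ |
| $N(v)$ | $b$ | $b,c$ | $a,b$ | $a,b$ | $a,c$ |

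Thus a graph is gem-free if no neighbourhood contains an induced $P_4$, and dart-free if no neighbourhood contains an induced $P_3+K_1$.

We use two known structural results.

- In a $(P_3+K_1)$-free graph, every co-component with an independent triple induces a disjoint union of cliques. This is the theorem of [Olariu, 1988] applied to the complement.
- The vertices of a graph with no induced $2K_2$, $C_4$ or $C_5$ can be partitioned into a clique and an independent set [Földes and Hammer, 1977].

## 3 Clique kits

It is convenient to restate the perfect elimination kits of [Li *et al.*, 2019] so that edges are covered rather than deleted. Ordered clique covers of this kind are standard for competition graphs; see [McKay *et al.*, 2014].

**Definition 5** A clique **covers** the edges inside it. A **kit** of $G$ is a sequence of **steps** $(v_1,C_1),\dots,(v_r,C_r)$ such that the $v_i$ are distinct, $C_i$ is a clique containing $v_i$, and every edge at $v_i$ is covered by one of $C_1,\dots,C_i$. We say that $v_i$ **takes** $C_i$ and is its **owner**. A kit is **perfect** if it covers every edge, and **reduced** if every step covers a new edge.

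Enlarging a clique, or deleting a step that covers nothing new, turns a perfect kit into a perfect kit. We may therefore assume, when useful, that a kit is reduced and its cliques are maximal.

**Lemma 1** *A graph is moral if and only if it has a perfect kit.*

*Proof* Given a DAG, list its vertices with children before parents, and let each vertex take itself together with its parents. These cliques cover exactly the edges of the moral graph. No clique after $C_i$ contains $v_i$, so they form a perfect kit.

Conversely, given a perfect kit of $G$, let the parents of $v_i$ be $C_i\setminus\{v_1,\dots,v_i\}$, and give non-owners no parents. This is a DAG whose moral graph is a subgraph of $G$. If an edge is first covered by $C_i$, neither end is among $v_1,\dots,v_{i-1}$. Hence the edge belongs to the moral graph. □

In particular, a non-empty moral graph has a simplicial vertex. The next lemma is our main tool for proving that a graph is not moral.

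**Definition 6** Let $F$ be a set of edges. A vertex is **$F$-blocked** if edges of $F$ join it to two non-adjacent vertices.

**Lemma 2** *If no step before $(v_i,C_i)$ covers an edge of $F$, then $v_i$ is not $F$-blocked.*

*Proof* All edges of $F$ at $v_i$ lie in the clique $C_i$. □

## 4 Complexity

The main result is the following.

**Theorem 1** *Let $H$ be a fixed graph. If $H$ is an induced subgraph of the gem, the dart or the co-claw, the morality of $H$-free graphs can be checked in polynomial time. Otherwise the problem is NP-complete.*

The hard cases come from the next theorem, which is proved in the appendix.

**Theorem 2** *Checking morality is NP-complete on each of the following classes:*

1. *for any fixed $r\ge5$, the $K_4$-free, book-free graphs with maximum degree 5 and no hole of length at most $r$;*
2. *the graphs that are both kite-free and $(\text{diamond}+K_1)$-free;*
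3. *the bull-free graphs;*
4. *the graphs with exactly one independent set of size three;*
5. *the $2K_2$-free graphs.*

We now give the three algorithms and then deduce Theorem 1.

### 4.1 Gem-free graphs

An edge is *private* to a maximal clique $C$ if $C$ is the only maximal clique containing it. In that case every common neighbour of its ends lies in $C$. Call $C$ *good* if each of its vertices is an end of an edge private to $C$.

**Lemma 3** *Consider a reduced kit of a gem-free graph whose cliques are maximal. Then every $C_i$ is good, and every maximal clique containing $v_i$ is among $C_1,\dots,C_i$.*

*Proof* We use induction on $i$. Write $v=v_i$ and $C=C_i$.

Suppose $N(v)$ contains an induced cycle $abcd$. One of its vertices, say $a$, is outside $C$. Then $va$ lies in an earlier clique $C'$, which has a private edge $vs$. The set $N(v)\cap N[s]=C'\setminus\{v\}$ is a clique containing $a$. So $s$ is not on the cycle, is not adjacent to $c$, and is not adjacent to one of $b,d$, say $b$. Then $sabc$ is an induced path in $N(v)$, a contradiction.

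Thus $G[N(v)]$ has no induced $P_4$ or $C_4$, so adjacent vertices have nested closed neighbourhoods in it. Let $D$ be any maximal clique containing $v$. Choose $u\in D\setminus\{v\}$ with the smallest closed neighbourhood in $G[N(v)]$. Every common neighbour of $u$ and $v$ is equal or adjacent to each vertex of $D$, so $vu$ is private to $D$. Since $vu$ is covered by step $i$, the clique $D$ is among $C_1,\dots,C_i$.

In particular, $C$ has a private edge $vu$. Let $w\in C\setminus\{u,v\}$, and suppose that neither $wv$ nor $wu$ is private. Then $wv$ lies in a second maximal clique $C'$. This clique is earlier than $C$, so it has a private edge $ws$, and $s\notin C$. Also $w$ and $u$ have a common neighbour $t\notin C$. Since $vu$ is private, $s$ is not adjacent to $u$ and $t$ is not adjacent to $v$. Hence $t\notin C'$, so $t$ is neither equal nor adjacent to $s$. Now $svut$ is an induced path in $N(w)$, a contradiction. So $C$ is good. □

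**Algorithm 1** Checking morality for gem-free graphs

```
Require: a gem-free graph G
  while the uncovered edges at some vertex v lead to a non-empty clique U do
    let v take any maximal clique containing U ∪ {v}
  end while
  return TRUE if every edge is covered, and FALSE otherwise
```

**Theorem 3** *Algorithm 1 checks the morality of gem-free graphs in polynomial time.*

*Proof* The algorithm builds a kit, in at most $|V(G)|$ iterations, so the answer TRUE is correct. Suppose $G$ is moral, and fix a reduced perfect kit with maximal cliques. If the algorithm does not take all of these cliques, let $C_i$ be the first one it misses. By Lemma 3, it has taken every other maximal clique containing $v_i$, and $C_i$ has a private edge at $v_i$. The uncovered edges at $v_i$ therefore lead to a non-empty subset of $C_i$, and the loop cannot have stopped. □

### 4.2 Dart-free graphs

We begin with claw-free graphs. The way one clique produces the next in the following proof is familiar from the simplicial cliques of [Chudnovsky and Seymour, 2007]. Related bounds on competition numbers of line graphs and quasi-line graphs are due to [Opsut, 1982] and [McKay *et al.*, 2014].

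**Lemma 4** *A connected claw-free graph with a simplicial vertex $x$ has a perfect kit in which no other simplicial vertex is an owner.*

*Proof* Order the vertices by distance from $x$. For $v\ne x$, choose a neighbour $p(v)$ closer to $x$. Let $x$ take $N[x]$, and let $v$ take $\{v\}\cup(N(v)\setminus N[p(v)])$, which is a clique because there is no claw. The clique of each vertex contains all its neighbours that are farther from $x$.

Consider an edge $vw$ with $v\neq x$ and $v$ before $w$. If $w$ is not adjacent to $p(v)$, the clique of $v$ covers it. Otherwise $v$ and $w$ are both farther neighbours of $p(v)$, whose clique covers it. So this is a perfect kit.

Enlarge the cliques to maximal ones. If $s\ne x$ is simplicial, the clique of $p(s)$ becomes $N[s]$, and the step of $s$ can be deleted. □

The next lemma is in the spirit of the decomposition of dart-free graphs in [Chvátal *et al.*, 2002].

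**Lemma 5** *Let $G$ be dart-free and moral. If $N(v)$ contains an independent triple, the neighbours of $v$ that are not its twins induce a disjoint union of cliques.*

*Proof* Let $Z$ be the co-component of $G[N(v)]$ containing the triple. By Olariu's theorem it induces a disjoint union of cliques. In the graph induced by the vertices adjacent to all of $Z$, let $S$ be the component containing $v$.

We claim that $Z$ is a co-component of $G[N(s)]$ for every $s\in S$. Suppose this holds for $s$, and let $s'\in S$ be adjacent to $s$. The co-component $Z'\supseteq Z$ of $G[N(s')]$ induces a disjoint union of cliques. Since $s$ has two non-adjacent neighbours in $Z$, we have $s\notin Z'$. Hence $Z'\subseteq N(s)$, which forces $Z'=Z$. The claim follows by connectivity.

Consequently $N[s]\subseteq S\cup Z$ for all $s\in S$. Let $F$ be the set of edges between $S$ and $Z$. Every clique covering an edge of $F$ lies in $S\cup Z$. If $S$ were not a clique, all vertices of $S\cup Z$ would be $F$-blocked, contradicting Lemma 2. So $S$ is a clique. Its vertices are twins, and $N[v]=S\cup Z$. □

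Let $G'$ be the subgraph of $G$ induced by one representative of each twin class. A *port* of $v\in V(G')$ is a pair $(v,Y)$, where $Y$ is a component of $G'[N_{G'}(v)]$. Define a graph $G^*$ on the ports as follows. For each edge $vw$ of $G'$, join the port of $v$ containing $w$ to the port of $w$ containing $v$.

We identify the edges of $G^*$ with those of $G'$. Triangles of $G'$ remain triangles in $G^*$, so the neighbourhood of $(v,Y)$ is a copy of $Y$. If $v$ has several ports, they are all simplicial, since otherwise $N(v)$ would contain an induced $P_3+K_1$.

**Algorithm 2** Checking morality for dart-free graphs

```
Require: a dart-free graph G
  build G′ and G*, with all components of G* unmarked
  if G* has an induced claw then return FALSE
  while some vertex has exactly one port in the unmarked components,
        and that port is simplicial do
    mark the component of that port
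  end while
  return TRUE if every component is marked, and FALSE otherwise
```

**Theorem 4** *Algorithm 2 checks the morality of dart-free graphs in polynomial time.*

*Proof* The running time is clearly polynomial. If $G$ is moral, Lemma 5 shows that no port has an independent triple in its neighbourhood. So the first rejection is correct.

Suppose all components are marked. In the order of marking, apply Lemma 4 to each component, starting from the port through which it was marked. Every other owner is non-simplicial, so it is the only port of its vertex. The remaining ports of the starting vertex lie in earlier components. Thus, in $G'$, each owner has all its edges covered in time, and it has no port in a later component. The concatenation is a perfect kit of $G'$. Replace each vertex of each clique by its twin class, and add one step for each twin class that is a component of $G$. This gives a perfect kit of $G$.

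Suppose instead that some components stay unmarked, and let $F$ be their edge set. Each end of an edge of $F$ has either two ports in these components or a non-simplicial one. So it is $F$-blocked. Assume $G$ has a perfect kit with maximal cliques. Let $C$ be the first clique covering an edge of $F$, and let $v$ represent its owner. Twins lie in the same maximal cliques, so $v\in C$ and all edges of $F$ at $v$ lie in $C$. But the edges inside $C\cap V(G')$ belong to a single component of $G^*$, so they are all in $F$. Hence $v$ is $F$-blocked, a contradiction. □

### 4.3 Co-claw-free graphs

Let $G$ be co-claw-free. We may assume that it has no isolated vertex and has a simplicial vertex $x$. Put $A=N(x)$, $B=V(G)\setminus N[x]$ and $T=G[B]$.

Every vertex outside a triangle has a neighbour in that triangle. Hence $T$ is triangle-free, and each $b\in B$ has at most one non-neighbour in $A$. Call this non-neighbour the *label* $\ell(b)$, and put $\ell(b)=0$ if there is none. Let $L\subseteq A$ be the set of non-zero labels, and let $W=A\setminus L$. Considering the triangle $\{u,v,\ell(c)\}$ gives the following property.

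> $(*)$ If $uv\in E(T)$, $c\in B$ and $\ell(c)\notin\{0,\ell(u),\ell(v)\}$, then $c$ is adjacent to $u$ or $v$.

For $b\in B$ and $uv\in E(T)$, define the cliques
$$Q_b=\{b\}\cup(A\setminus\{\ell(b)\}),\qquad Q_{uv}=\{u,v\}\cup(A\setminus\{\ell(u),\ell(v)\}).$$
Every clique lies in $N[x]$ or in one of these. We can put $(x,N[x])$ at the front of any kit and delete the old step of $x$. It therefore suffices to consider reduced kits that begin with this step and afterwards take only cliques $Q_b$ and $Q_{uv}$.

Form a graph $\Gamma$ from $T$ by adding a vertex $\rho$. Join $\rho$ to $b$ whenever the cliques $Q_{bu}$ together fail to cover some edge at $b$. Identify the edge $uv$ with $Q_{uv}$ and the edge $\rho b$ with $Q_b$. Then all edges of $G$ at $b$ are covered exactly when all edges of $\Gamma$ at $b$ have been taken.

A vertex $b\in B$ with exactly one untaken edge in $\Gamma$ may take that edge. We call such a step *peeling*. In a reduced kit, every step with an owner in $B$ is of this kind. The set of edges taken by exhaustive peeling does not depend on the order. If $\Gamma$ is a forest, peeling takes every edge and $G$ is moral.

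**Lemma 6** *If $\Gamma$ has a cycle and $G$ is moral, then $|L|\le5$.*

*Proof* Peeling alone never takes an edge of a cycle, so a perfect kit has a first owner $y\in A$. Call the edges peeled before its step *early*. Every neighbour of $y$ in $B$ is an end of an early edge, apart from at most two in the clique of $y$.

Suppose $|L|\ge6$. Then three vertices with distinct non-zero labels are ends of early edges. Since $T$ has an edge, $(*)$ shows that one of the three has a neighbour in $T$. An edge $\rho c$ can be peeled only after all edges of $T$ at $c$, so some edge of $T$ is early. Let $bb'$ be the first, with owner $b$. It is the only edge of $\Gamma$ at $b$, and so $\ell(b')\in\{0,\ell(b)\}$.

Let $D$ be the set of vertices with labels outside $\{0,\ell(b)\}$. By $(*)$ they are all adjacent to $b'$, so $D$ is independent. Two of our three vertices, say $c$ and $c'$, lie in $D$. Applying $(*)$ to the edges at $c$ and at $c'$ gives $N_T(c)=N_T(c')$.

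If this set has at least two elements, each edge of $T$ at $c$ lies on a 4-cycle through $c'$. If it is $\{b'\}$ and $\ell(b')\ne0$, then $cb'$ lies on the cycle $\rho cb'c'$. In both cases no edge at $c$ is early. Hence $N_T(c)=N_T(c')=\{b'\}$ and $\ell(b')=0$.

By $(*)$, an edge of $T$ avoiding $b'$ would now have the labels $\ell(c)$ and $\ell(c')$ at its ends. This is impossible because $D$ is independent. So $T$ is a star with centre $b'$ together with isolated vertices. Since $\ell(b')=0$, no neighbour of $b'$ in $T$ is joined to $\rho$. Thus $\Gamma$ is a forest, a contradiction. □

**Lemma 7** *Suppose $|L|\le5$, and step $t$ of a perfect kit is the first with an owner in $W$. For $a\in L$, let $U(a)$ be the set of $b\in B$ such that $ab$ is an edge still uncovered after step $t$. Then either $|U(a)|\le14$, or each of these edges $ab$ is first covered by $Q_b$.*

*Proof* Suppose one of these edges is first covered by a clique $Q_{uv}$. Then neither $u$ nor $v$ has label $a$. Neither is an owner in the first $t$ steps, because $uv$ is still uncovered. At most six of those steps have owners in $A$.

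Let $b\in U(a)$. The owner of step $t$ is adjacent to $b$, so $b$ lies in one of the first $t$ cliques. That clique omits $a$, so it is $Q_{bd}$ with $\ell(d)=a$. Its owner is not $b$. The cliques with owners in $A$ account for at most six vertices $b$.

For every other $b$, the owner is $d$, and distinct vertices $b$ give distinct vertices $d$. By $(*)$, $d$ is adjacent to one of $u,v$, say $u$. Then $Q_{du}$ is among the first $t$ cliques. Either its owner is $d$, so that $b=u$, or its owner is in $A$, which happens for at most six vertices $d$. Hence $|U(a)|\le6+2+6$. □

**Theorem 5** *The morality of co-claw-free graphs can be checked in polynomial time.*

*Proof* By Lemma 6 we may assume $|L|\le5$. The algorithm generates polynomially many candidate sequences and accepts if one of them is a perfect kit. We show that, if $G$ is moral, a perfect kit can be rebuilt from a bounded number of guessed vertices and cliques. There are only $O(|V(G)|^2)$ cliques to choose from, so all guesses can be tried.

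Fix a reduced perfect kit that peels whenever peeling is possible. To obtain one, scan any perfect kit from left to right, inserting available peeling steps and deleting later steps that cover nothing new. The deleted steps include any later step of the inserted owner.

*The first part of the kit.* Guess, in order, the steps with owners in $L$ and the first step with an owner in $W$. If no owner lies in $W$, exhaustive peeling around the guessed steps gives a perfect kit. Otherwise it reproduces the cliques taken up to the first such step, say step $t$. Every clique in use contains $W$, so all edges at $W$ are then covered. From then on, an unused vertex of $W$ may take any $Q_b$ or $Q_{uv}$.

Let $(a_1,D_1),\dots,(a_s,D_s)$ be the later steps with owners in $L$, so $s\le5$. Let $R_j$ be the set of cliques that first cover an edge $a_ib$ with $i\le j$ and $b\in U(a_i)$. By Lemma 7, a bounded number of guesses determines $R_1\subseteq\dots\subseteq R_s$. Put $R_0=\emptyset$. Every member of $R_j$ is taken no later than $D_j$.

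*The later peeling steps.* Let $\Gamma'$ be obtained from $\Gamma$ by deleting the edges taken by step $t$ and those among $D_1,\dots,D_s$. Let $\Phi\subseteq E(\Gamma')$ be the set of edges peeled after step $t$, each directed away from its owner. Each vertex has at most one outgoing edge, $\rho$ has none, and the times of the steps increase along directed paths. So $\Phi$ is a forest with one sink in each tree.

Suppose $D_j$ is an edge of $\Gamma$. The directed path from either of its ends to a sink is taken after $D_j$, so it avoids $R_j$. Guess the set $Z$ consisting of $\rho$ and the sinks of these at most ten paths.

*Replacing the forest.* Build a forest $\Phi'$, starting from the isolated vertices $Z$. For $j=s,\dots,1$, if $D_j$ is an edge of $\Gamma$, connect each of its ends in turn to the current forest by a shortest path in $\Gamma'-R_j$. These paths exist by the previous paragraph. Because the sets $R_j$ are nested, the resulting path from an end of $D_j$ to $Z$ avoids $R_j$.

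Extend $\Phi'$ to a maximal forest of $\Gamma'$ that connects no two vertices of $Z$. Such forests are the spanning forests of $\Gamma'$ with $Z$ identified to one vertex, so they all have the same size. Hence $|\Phi'|\ge|\Phi|$. Root each tree at its vertex in $Z$, or arbitrarily if it has none.

*Completing the kit.* After step $t$, let unused vertices of $W$ take

- the edges of $\Gamma'$ outside $\Phi'$, and
- the members of $R_s$ that are neither edges of $\Gamma$ nor among the $D_j$.

There are enough such vertices, because the fixed kit gives them all cliques of the second kind and all edges of $\Gamma'$ outside $\Phi$.

For $j=1,\dots,s$, peel $\Phi'$ towards its roots as far as possible, and then let $a_j$ take $D_j$. An edge of $\Phi'$ that survives this peeling lies on the path from an end of some $D_i$, $i\ge j$, to its root. So it is not in $R_j$. Also, no $D_i$ with $i>j$ belongs to $R_j$. Thus all of $R_j$ has been taken once $a_j$ takes $D_j$, and the step is valid. Finally, peel the rest of $\Phi'$. Every edge of $\Gamma$ is now taken, so the kit is perfect. □

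### 4.4 The classification

**Lemma 8** *Suppose $H$ has no induced $K_4$, $C_4$, $C_5$, book, kite, $\text{diamond}+K_1$, bull, $4K_1$, $K_2+2K_1$ or $2K_2$. Then $H$ is an induced subgraph of the gem, the dart or the co-claw.*

*Proof* Every graph on at most three vertices is an induced subgraph of the dart. Six graphs on four vertices are not excluded. The gem contains $P_4$, the diamond and the triangle with a pendant edge. The dart contains the claw and $P_3+K_1$. The sixth graph is the co-claw.

Now let $H$ have at least five vertices. Partition them into a clique $K$ and an independent set $I$, with $K$ as large as possible. Then $|K|\le3$, and every vertex of $I$ has a non-neighbour in $K$.

Suppose $I$ contains three vertices. No vertex of $K$ is non-adjacent to two of them, since this would give $4K_1$ or $K_2+2K_1$. So $|K|=3$, and each of the three has exactly one non-neighbour in $K$, a different one for each. These three and any two vertices of $K$ induce a bull, a contradiction.

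Hence $|K|=3$ and $|I|=2$. If $I$ has at most one neighbour in $K$ in total, $H$ contains $K_2+2K_1$. Otherwise $H$ is $\text{diamond}+K_1$ or one of the five graphs in the table of Definition 4. Only the gem and the dart are not excluded. □

*Proof of Theorem 1* A DAG is a certificate, so the problem is in NP. If $H$ is an induced subgraph of $H'$, every $H$-free graph is $H'$-free. The polynomial cases therefore follow from Theorems 3, 4 and 5.

Any other $H$ contains one of the ten graphs in Lemma 8, and each of these is absent from one of the classes in Theorem 2. For class 4, note that $4K_1$ and $K_2+2K_1$ both have more than one independent triple. Hence the $H$-free graphs include a class on which the problem is NP-complete. □

Section 9 of the manuscript *Weak recursively simplicial graphs*, a draft of [Li *et al.*, 2019], asks whether knowing that a graph is moral helps after one edge is changed, and suggests that it does not. Our reductions confirm this even when a DAG is supplied.

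**Corollary 1** *Given a DAG with moral graph $G$ and a pair $e$ of vertices, it is NP-complete to decide whether $G+e$ is moral, even for maximum degree 5. It is also NP-complete to decide whether $G-e$ is moral.*

*Proof* This follows from Lemma 1 and Remarks 1 and 2 in the appendix. □

## 5 Conclusion

Unless P = NP, there are exactly three maximal graphs whose exclusion makes Markov blanket consistency tractable: the gem, the dart and the co-claw. For example, morality is polynomial on $P_4$-free graphs, on claw-free graphs and for independence number 2. It is NP-complete on $P_5$-free graphs, on $K_{1,4}$-free graphs and for independence number 3. In each tractable case the proof also constructs a DAG when one exists. The co-claw-free algorithm has a large exponent, which we have not tried to reduce.

## 6 Appendix

We prove Theorem 2 by reductions from CNF satisfiability, directed feedback vertex set and 3-colouring, which are NP-complete [Garey and Johnson, 1979]. All constructions take polynomial time.

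In a CNF formula $\varphi$, we assume that the clauses are non-empty and that every literal occurs in a clause not containing its negation. This is arranged by removing tautological clauses and then repeatedly satisfying pure literals. If nothing remains, we use $(x\vee y)\wedge(\bar x\vee\bar y)$.

### 6.1 Reduction of CNF to morality with maximum degree 5

We use three gadgets. The ring is a long version of the envelope gadget of [Verma and Pearl, 1993].

The *switch* of a variable $x$ is a path $s,a_x,m,a_{\bar x},s'$ together with a vertex $c$ adjacent to all five.

A *chain* consists of a path $d_1\dots d_t$ with *head* $d_1$, and *tips* $g_1,\dots,g_t$. The tip $g_i$ is adjacent to $d_i$ and, if $i<t$, to $d_{i+1}$. Once the edges at the head outside the chain are covered, we can *run* the chain: $d_1,\dots,d_t$ in turn take the maximal clique containing $d_ig_i$. This covers the chain.

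A *ring* is a cycle with one *exit* vertex and one or more *entry* edges. Consecutive ones are separated by paths of length greater than $r$, called *stretches*. One outside vertex is *attached* to each entry edge, forming an *entry triangle*. Once an entry triangle has been taken, the rest of the ring consists of two paths ending at the exit. To *run* the ring, let their vertices other than the exit take, in order, the maximal clique containing their next edge. This covers the ring and all its entry triangles.

Let $\varphi$ have $q$ clauses. Build $G$ as follows.

1. Give each variable a switch. Give each literal $\lambda$ a chain with head $a_\lambda$ and one tip per occurrence.
2. Give each occurrence and each clause a ring. Attach the tip of an occurrence to its ring, and attach the exit of that ring to the ring of its clause.
3. Add a path $h_1\dots h_{q+1}$. For $j\le q$, join $h_j$ to the exit of the $j$th clause ring.
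4. Add a *reset chain* with head $h_{q+1}$ and one tip per variable. Join that tip to the vertex $m$ of the variable's switch.

*Proof of Theorem 2(1)* The vertices $c$ have degree 5, the vertices $a_\lambda$ have degree at most 5, and all others have degree at most 4. Deleting the inner vertices of the stretches destroys no triangle, and leaves a graph whose blocks are edges, triangles and switches. These blocks are chordal and contain no $K_4$ or book. So $G$ contains neither, and each hole of $G$ contains a whole stretch.

Suppose $\varphi$ has a satisfying assignment. In each switch, let $s$ and $s'$ take their triangles, and let $c$ take $\{c,m,a_\lambda\}$ for the true literal $\lambda$. Run the chains of the true literals, let their tips take their entry triangles, and run their occurrence rings. For each clause, let the exit of one true occurrence take its entry triangle, and run the clause ring. The clause exits take their edges to the $h_j$, and then $h_1,\dots,h_q$ take the edges of the path.

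Now run the reset chain, and let its tips take their edges to the switches. Each $m$ takes the remaining triangle of its switch. Finally, treat the chains, tips and occurrence rings of the false literals as we treated those of the true ones. The resulting kit is perfect.

Conversely, fix a perfect kit. Call $\lambda$ *chosen* if the vertex $c$ of its switch takes $\{c,m,a_\lambda\}$. At most one literal of each variable is chosen. Suppose clause $j$ has no chosen literal. Let $F$ consist of the edges of

- the chain of each unchosen literal $\lambda$, its occurrence rings and their entry triangles, together with $ma_\lambda$;
- the $j$th clause ring, and the path from its exit through $h_j$ to $h_{q+1}$;
- the reset chain, together with the edges from its tips to the switches.

Every end of an edge of $F$ is $F$-blocked. For ring vertices and the $h_i$, use their two neighbours along the ring or path, with the first reset tip following $h_{q+1}$. For $m$, use its reset tip and an unchosen $a_\lambda$. For $a_\lambda$, use $m$ and $g_1$. For $d_i$ with $i>1$, use $d_{i-1}$ and $g_i$. For $g_i$, use $d_i$ and a neighbour outside the chain.

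The only cliques that contain both an edge of $F$ and a vertex not incident with $F$ are the triangles $\{c,m,a_\lambda\}$ with $\lambda$ unchosen. By Lemma 2, in the first step covering an edge of $F$, some $c$ takes such a triangle. This contradicts the definition of chosen. So the chosen literals satisfy $\varphi$. □

**Remark 1** The graph $G-h_qh_{q+1}$ has a perfect kit for every $\varphi$. Run the reset chain first, and let its tips take their edges to the switches. Cover each switch using $s,s',c,m$. Then proceed as above with every literal treated as true, ending with the step of $h_{q-1}$.

### 6.2 Reduction of feedback vertex set to morality

*Proof of Theorem 2(2)* Let $D$ be a digraph without loops or parallel arcs, and let $k\ge1$. For each vertex $v$, create a clique $K_v$ consisting of a vertex $r_v$ and two vertices $y_e,y'_e$ for each arc $e$ leaving $v$. For each arc $e=vw$, add a vertex $z_e$ and the edges $y_er_w$, $y'_ez_e$ and $z_er_w$. These complete a hole $r_wy_ey'_ez_e$. Let $E_v$ consist of the edges of $K_v$ and the edges added for arcs leaving $v$.

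Give every vertex a pendant neighbour. All triangles lie in the disjoint cliques $K_v$, so the graph is diamond-free. Obtain $G$ by adding a set $W$ of $k$ vertices, each adjacent to all other vertices. Both the kite and $\text{diamond}+K_1$ contain a diamond, and neither has a vertex adjacent to all others. So $G$ contains neither. We show that $G$ is moral exactly when deleting at most $k$ vertices makes $D$ acyclic.

Suppose $D-S$ is acyclic and $|S|\le k$. The pendant vertices take their closed neighbourhoods, covering all edges at $W$. For each $v\in S$, a different vertex of $W$ takes $K_v\cup W$. Whenever a clique $K_v$ has been taken, let $y_e$, $y'_e$ and $z_e$ take $y_er_w$, $y'_ez_e$ and $z_er_w$, in this order, for every arc $e=vw$. Process the vertices $w$ of $D-S$ in topological order. All arcs entering $w$ have been handled, so $r_w$ can take $K_w$. This gives a perfect kit.

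Conversely, given a perfect kit, let $S$ be the set of $v$ such that a clique with an owner in $W$ covers an edge of $E_v$. A clique covers edges of at most one $E_v$, so $|S|\le k$. Suppose a directed cycle avoids $S$, and let $F$ be the union of the sets $E_v$ along it. Each end of an edge of $F$ lies on a hole inside $F$, so it is $F$-blocked. Any other vertex of a clique covering an edge of $F$ lies in $W$. By Lemma 2, the first such clique has its owner in $W$, contradicting the definition of $S$. □

### 6.3 Reduction of CNF to morality through a set system

Parts 3 and 4 share an intermediate problem, an ordered variant of the set basis problem of [Stockmeyer, 1975].

**Definition 7** Let $\mathcal A$ be a family of subsets of $S$. A **basis sequence** is a sequence $(N_1,B_1),\dots,(N_k,B_k)$ such that the $N_i$ are distinct members of $\mathcal A$, $B_i\subseteq N_i$, and $N_i$ is the union of those $B_j$ with $j\le i$ that it contains. We call $B_i$ the **piece** of $N_i$.

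**Lemma 9** *From $\varphi$ one can construct $S$, $\mathcal A$ and $Z\in\mathcal A$ with the following properties. If $\varphi$ is satisfiable, some basis sequence uses all of $\mathcal A$ and ends with $(Z,\emptyset)$. Otherwise every piece in every basis sequence has at least two elements.*

*Proof* Take two copies of $\varphi$ on disjoint variables, and add the clause $x\vee\bar x$ for each variable. Let $\mathrm{cl}(\lambda)$ be the set of clauses containing $\lambda$. Each of these sets has at least two elements, and none contains another.

Let $S$ consist of the literals, the clauses, and a new two-element set $D_x$ for each variable $x$. The family $\mathcal A$ consists of the set $Z$ of all clauses and the sets
$$L_x=\{x,\bar x\},\qquad M_x=L_x\cup D_x,\qquad T_\lambda=\{\lambda\}\cup D_x\cup\mathrm{cl}(\lambda)\quad(\lambda\in L_x).$$

Given a satisfying assignment, let $\lambda$ be the true literal of $x$. For each $x$, list
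$$(L_x,L_x),\quad(M_x,D_x\cup\{\lambda\}),\quad(T_\lambda,\mathrm{cl}(\lambda)),\quad(T_{\bar\lambda},T_{\bar\lambda}).$$
The pieces $\mathrm{cl}(\lambda)$ have union $Z$, so we may finish with $(Z,\emptyset)$.

Now let $\varphi$ be unsatisfiable, and fix a basis sequence. Call $\lambda\in L_x$ *chosen* if $M_x$ occurs with piece $D_x\cup\{\lambda\}$. We prove the following by induction along the sequence:

- the piece of $L_x$ is $L_x$;
- the piece of $M_x$ contains $D_x$;
- the piece of $T_\lambda$ contains $\mathrm{cl}(\lambda)$, and also contains $\lambda$ unless $\lambda$ is chosen;
- the piece of $Z$ contains a clause from each copy of $\varphi$.

Assume these statements for the earlier terms. Then no earlier piece lies in $L_x$. Only the piece of $L_x$ can lie in $M_x$, and only the piece of $M_x$ can lie in $T_\lambda$. This proves the first three statements. An earlier piece inside $Z$ must be $\mathrm{cl}(\lambda)$ for a chosen $\lambda$. At most one literal per variable is chosen, so these pieces miss a clause in each copy. This proves the fourth statement, and the lemma follows. □

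Let $J$ be the graph consisting of two cliques $\mathcal A$ and $S$, in which each member of $\mathcal A$ is joined to its elements. For $B\subseteq S$, let $C(B)$ be the clique $B\cup\{N\in\mathcal A:B\subseteq N\}$. The definitions give two facts.

(a) For a basis sequence, the cliques $C(B_1),\dots,C(B_i)$ cover all edges from $N_i$ to $S$.

(b) Consider a kit of a graph with $J$ as an induced subgraph. Suppose every step covering an edge between $\mathcal A$ and $S$ has its owner in $\mathcal A$. Then the steps $(N,C)$ with $N\in\mathcal A$ give a basis sequence with terms $(N,C\cap S)$.

*Proof of Theorem 2(3)* Let $O$ be a 4-cycle with a pendant neighbour at each vertex. Obtain $G$ from $J$ by adding one copy of $O$ completely joined to $\mathcal A$, and $|S|$ copies completely joined to $S$.

The graph $G$ arises from a graph whose vertices split into two cliques by substituting triangle-free graphs for two vertices. In the bull, every set of two to four vertices has an outside vertex adjacent to some but not all of it. So substitution cannot create a bull from bull-free graphs. As the bull has both a triangle and an independent triple, $G$ is bull-free.

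Suppose $\varphi$ is satisfiable. The pendant vertices of the copies take their closed neighbourhoods in $G$. This leaves only the 4-cycles and the edges between $\mathcal A$ and $S$. Following Lemma 9, each $N_i\ne Z$ takes $C(B_i)$. Since $Z$ has an empty piece, (a) shows that only the 4-cycles now remain. Assign $Z$ to the first copy and a different vertex of $S$ to each other copy. Each of these vertices takes itself together with an edge of its 4-cycle. Three vertices of each cycle then take the remaining path, one edge at a time.

Conversely, fix a perfect kit. For each copy, consider the first step covering an edge of its 4-cycle. By Lemma 2 the owner is not on the cycle, so it lies in $J$. Different copies give different steps. Thus every vertex of $S$ takes a clique disjoint from $\mathcal A$, and some vertex of $\mathcal A$ takes a clique disjoint from $S$. Every clique meeting both $\mathcal A$ and $S$ lies in $J$, so (b) applies and gives a basis sequence with an empty piece. Hence $\varphi$ is satisfiable. □

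*Proof of Theorem 2(4)* Add to $J$ the vertices $u,o,p,q$ and a set $\Lambda=\{l_s:s\in S\}$. Make $X=\mathcal A\cup\Lambda\cup\{u\}$ a clique. Join all pairs in $Y=S\cup\{o,p,q\}$ except $pq$. Join $p$ to all of $\mathcal A$, and join each $l_s$ to $s$, $p$ and $q$. Call the result $G$. An independent triple must consist of $p$, $q$ and a vertex of $X$, so $\{u,p,q\}$ is the only one.

Suppose $\varphi$ is satisfiable. Let $u$ take $X$, and let each $N_i\ne Z$ take $C(B_i)\cup\{p\}$. All edges from $Z$ to $S$ are now covered, so $Z$ can take $\{Z,p\}\cup\Lambda$. Each $l_s$ takes $\{l_s,s,q\}$. Finally, $p$ takes $Y\setminus\{q\}$ and $q$ takes $Y\setminus\{p\}$. This kit is perfect.

Conversely, fix a perfect kit. Let $F$ consist of the edges at $o$ and the edges between $\Lambda$ and $Y$. The vertices of $\Lambda\cup\{o\}$ are $F$-blocked by $p$ and $q$. Every other vertex of $Y$ is $F$-blocked by $o$ and a vertex of $\Lambda$.

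Cut the kit after the first step covering an edge of $F$. By Lemma 2, all owners so far lie in $\mathcal A\cup\{u\}$. The last clique meets $Y$, so its owner lies in $\mathcal A$. It therefore omits $o$ and contains some $l_s$, so it has at most one vertex in $S$. By (b) and Lemma 9, $\varphi$ is satisfiable. □

**Remark 2** In the last construction, $G+pq$ is connected, has no independent triple, and has the simplicial vertex $u$. So Lemma 4 constructs a perfect kit of $G+pq$ for every $\varphi$.

### 6.4 Reduction of 3-colouring to morality

This reduction uses the known relation between colourings and covers by directed cuts; see [Poljak and Rödl, 1981].

*Proof of Theorem 2(5)* Let $Y$ be a graph on $\{1,\dots,n\}$. Put
$$P=\{p_0,\dots,p_n\},\qquad Q=\{q_0,\dots,q_n\},\qquad W=\{w_0,w_1,w_2,w_3\}.$$
Join all pairs in $K=P\cup Q\cup W$ except $p_0q_0,\dots,p_nq_n$. From now on $t$ and $u$ range over $\{1,\dots,n\}$. Obtain $G$ by adding an independent set $I$ of vertices $x$, $y_t$ and $z_t$, where
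$$N(x)=P\cup W,\qquad N(y_t)=\{p_0,q_0,p_t\},$$
$$N(z_t)=\{p_0,q_0,p_t,q_t\}\cup\{p_u:u\ne t,\ tu\notin E(Y)\}.$$

Each edge has an end in $K$, and each vertex of $K$ has at most one non-neighbour in $K$. So an induced $2K_2$ would consist of an edge from $I$ to some $p_i$ and an edge from $I$ to $q_i$. But every neighbour of $q_i$ in $I$ is adjacent to $p_i$. Hence $G$ is $2K_2$-free.

Given a proper colouring $\chi:V(Y)\to\{1,2,3\}$, perform the following steps.

1. The vertex $x$ takes $N[x]$, and $w_0$ takes $Q\cup W$.
2. For $i=1,2,3$, the vertex $w_i$ takes $\{w_i\}\cup\{p_u:\chi(u)=i\}\cup\{q_t:\chi(t)\ne i\}$. This covers $p_uq_t$ whenever $tu\in E(Y)$.
3. Each $q_t$ takes $N[z_t]\setminus\{p_t,q_0\}$, and then $z_t$ takes $\{z_t,p_t,q_0\}$.
4. Each $p_t$ takes $\{p_t,y_t,q_0\}$, and then $y_t$ takes $\{y_t,p_0\}$.

Each owner has all its edges covered in time. The only non-owners are the non-adjacent vertices $p_0$ and $q_0$, so the kit is perfect.

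Conversely, fix a perfect kit. Let $F$ be the set of edges not inside $N[x]$. Every vertex outside $W\cup\{x\}$ is $F$-blocked: use $p_0,q_0$ for each of $y_t,z_t,q_t$; use $y_t,z_t$ for $p_t$; and use $y_1,z_1$ for $p_0$ and $q_0$. So the first owner other than $x$ lies in $W$. Its clique contains $Q$ and therefore misses $P$. Let $C^1,C^2,C^3$ be the other cliques with owners in $W$, using empty sets if there are fewer than three.

Let $\tau$ be the step at which the last of the $2n$ vertices $y_t,z_t$ first appears in a clique. All the others appear earlier, since $I$ is independent. Neither $p_0$ nor $q_0$ is an owner before $\tau$. Also, no $y_t$ or $z_t$ owns the first clique containing it, because it is not simplicial.

Therefore, if $y_t$ appears before $\tau$, its first clique is taken by $p_t$. If $p_t$ is an owner before $\tau$, then $y_t$ has appeared by that step. So the clique of $p_t$ contains $y_t$, and hence no $z_u$. It follows that if $z_t$ appears before $\tau$, its first clique is taken by $q_t$. In the same way, if $q_t$ is an owner before $\tau$, its clique contains $z_t$. Thus every clique before $\tau$ either meets $I$ or has its owner in $W$.

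Let $tu\in E(Y)$. At least one of $y_u,z_t$ appears before $\tau$. So $p_u$ or $q_t$ is an owner before $\tau$, and $p_uq_t$ is covered before $\tau$. No vertex of $I$ is adjacent to both ends of this edge. Hence some $C^i$ contains $p_u$ and $q_t$, and so omits $p_t$.

Put $\sigma(u)=\{i:p_u\in C^i\}$. By the last paragraph and symmetry, adjacent vertices of $Y$ receive incomparable sets. The subsets of $\{1,2,3\}$ split into three nested families:
$$\emptyset\subset\{1\}\subset\{1,2\}\subset\{1,2,3\},\qquad\{2\}\subset\{2,3\},\qquad\{3\}\subset\{1,3\}.$$
Colouring $u$ by the family containing $\sigma(u)$ gives a proper 3-colouring of $Y$. □
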